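# A Short Proof of Exactness for Metropolis-Adjusted Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin corrector of a diffusion sampler can be made exact using score evaluations alone. This is the main theorem of Lam et al. (2026), whose proof of convergence goes through the theory of Harris recurrent chains. We prove the full theorem in about a page, for every initial distribution, without any ergodic theory. The proof sums one instance of Jensen's inequality along the chain. The same inequality gives a short proof of their complexity bound for strongly log-concave data, with no conductance estimates and a slightly better conclusion.

## 1 Introduction

Predictor–corrector samplers for diffusion models alternate between lowering the noise level and running a Markov chain at the current level (Song et al., 2021). The usual chain is a discretised Langevin diffusion, which does not preserve its target. An accept–reject step would repair this, but it appears to need a density, and the model supplies only a score.

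Lam et al. (2026) removed this obstacle. Their Theorem 3.4 says that a two-coin algorithm driven by the score realises Barker's acceptance rule, and that the resulting chain is reversible and converges in total variation. The acceptance probability comes from a direct calculation. For convergence, they invoke irreducibility, Harris recurrence and the limit theorem for Harris chains. How much of this theory does the corrector need?

We show that it needs none. A Barker step averages a function over the current state and the proposal. This lowers its second moment by at least a weighted integral of squared differences, with positive weight on every pair of points. The total loss over time is finite, so almost all of the differences tend to zero. Applied to a density, this gives convergence.

The paper contains two results:

- We prove Theorem 3.4 of Lam et al. under its original hypotheses, using only basic measure theory (Theorem 3.2). Appendix A is the entire proof.
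- We also reprove their complexity bound, Proposition 5.1, saving a logarithm and a term in the condition number. The only quoted results are Pinsker's inequality and the Poincaré inequality for strongly log-concave measures. This part is not needed for the main theorem.

## 2 Background and Setup

We identify a density with its measure, write $\mu(f)=\int f\,d\mu$, and set $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. Test functions are Borel measurable. The density of $\mathcal N(0,h\mathbf I)$ is $\varphi_h$, and $Z$ denotes an independent standard Gaussian vector.

### 2.1 The Barker-adjusted Langevin chain

Fix a noise level and a step size $h>0$. Let the target $p$ be a positive differentiable density on $\mathbb R^d$, with score $s=\nabla\log p$. From $x$, the corrector proposes $y$ with density $q(y\mid x)=\varphi_h(y-x-\frac h2s(x))$. Put

$$
F(x,y)=p(x)q(y\mid x),\qquad R(x,y)=\frac{F(y,x)}{F(x,y)},\qquad \alpha=\frac{R}{1+R}.
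$$

The rule of Barker (1965) moves to $y$ with probability $\alpha(x,y)$ and otherwise stays at $x$. Its transition operator is

$$
Pf(x)=\int\big[(1-\alpha(x,y))f(x)+\alpha(x,y)f(y)\big]\,q(y\mid x)\,dy. \tag{1}
$$

### 2.2 The two-coin algorithm

For a state $x$ and a proposal $y$, define

$$
I(u)=\langle s(x+u(y-x)),\,y-x\rangle,\qquad \hat I=\tfrac12\big(I(0)+I(1)\big).
$$

**Assumption 2.1.** For all $x,y$ there is a finite $C=C(x,y)\ge0$ with $|I(u)-\hat I|\le C$ for every $u\in[0,1]$.

**Algorithm 1** (Algorithm 2 of Lam et al., 2026). Set $c=e^{\hat I+C}\,q(x\mid y)/q(y\mid x)$. Repeat the following round, with fresh randomness, until it returns a decision.

1. With probability $1/(1+c)$, return REJECT.
2. Otherwise, draw $K\sim\mathrm{Poisson}(2C)$ and independent uniforms $U_1,\dots,U_K$ on $[0,1]$. Return ACCEPT with probability
$$
W=\prod_{j=1}^K\Big(\frac12+\frac{I(U_j)-\hat I}{2C}\Big),
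$$
where an empty product equals $1$.

The *adjusted corrector* is the chain that proposes from $q$ and decides by Algorithm 1.

## 3 Exactness of the Adjusted Corrector

### 3.1 A key variance inequality

In equilibrium, accepted moves from $x$ to $y$ have density

$$
J(x,y)=F(x,y)\,\alpha(x,y)=\Big(\frac1{F(x,y)}+\frac1{F(y,x)}\Big)^{-1}. \tag{2}
$$

This function is symmetric and strictly positive. Its Dirichlet form is

$$
\mathcal E(f)=\frac12\iint J(x,y)\,(f(y)-f(x))^2\,dx\,dy .
$$

The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *The kernel $P$ is reversible with respect to $p$. Every bounded $f$ satisfies*

$$
\mathcal E(f)\le p(f^2)-p\big((Pf)^2\big), \tag{3}
$$

*and $P^nf\to p(f)$ in $L^1(p)$.*

### 3.2 The main theorem

Two observations connect the lemma to the algorithm. First, each round of Algorithm 1 accepts and rejects in the ratio $R:1$, so the corrector has kernel $P$. Second, the chain has a density once it has moved, and reversibility lets $P$ act on that density. Appendix A.2 gives the details.

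**Theorem 3.2** (Lam et al., 2026, Theorem 3.4). *Let $p$ be a positive differentiable density whose score satisfies Assumption 2.1. For every $x,y$, Algorithm 1 stops almost surely and accepts with probability $\alpha(x,y)$. The adjusted corrector is reversible with respect to $p$, and from every initial distribution its law converges to $p$ in total variation.*

## 4 Related work

**Bernoulli factories.** The two-coin algorithm is due to Gonçalves et al. (2017), and $W$ is a Poisson estimator of the kind used by Beskos et al. (2006). Their combination in Algorithm 1 is due to Lam et al. (2026). Our calculation of the acceptance probability is the standard one, written compactly. The change of method is in the proof of convergence.

**Convergence of Metropolis-type chains.** Lam et al. obtain Harris recurrence by following Roberts and Rosenthal (2006). Asmussen and Glynn (2011) derive such recurrence from the ergodic theorem, and Kulik and Scheutzow (2015) prove convergence by coupling. The closest arguments to ours are two elementary ones.

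Tsvetkov et al. (2013) treat Metropolis–Hastings chains started from a density. They use inequalities for positive self-adjoint operators to show that the even iterates are Cauchy in $L^2(p)$. They then classify the possible limits and recover the remaining iterates.

Forré (2026) treats arbitrary initial laws and far more general kernels. He proves an overlap bound that is uniform over laws dominated by a fixed multiple of $p$. He then reaches a contradiction by repeatedly renormalising the positive and negative parts of a difference of laws.

Here a single telescoping sum replaces each of these arguments, so there is no limit to construct and no uniform overlap to establish. Our last step, which passes from an arbitrary initial law to a bounded density, is the same reduction as Forré's.

**Variance dissipation.** Measuring progress by the variance lost in one step is classical (Fill, 1991), and Yu (2008) uses relative entropy in a similar spirit for data augmentation. Inequality (3) reflects the known positivity of heat-bath updates (Dyer et al., 2014).

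**Poincaré inequalities.** Appendix B uses a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). Its smoothing step (10) is the Gaussian case of an argument of Andrieu and Power (2026). The sub-Gaussian bound on the score is also known (Negrea, 2022; Altschuler and Chewi, 2024). We prove both where they are used, and connect them to the corrector through the pointwise bound (11).

## 5 Convergence rates under log-concavity

Inequality (3) also controls the complete sampler. Let $p_t$ be the law of $r_tX_0+\sqrt{1-r_t^2}\,Z$, where $X_0\sim p_{\rm data}$ and $r_t$ decreases continuously from $r_0=1$. Like Lam et al., we assume exact scores and a schedule that reaches the initial noise level specified below. Their proof requires a higher level than ours.

The sampler starts from $\mathcal N(0,\mathbf I)$ and visits levels $t_0>\dots>t_N=0$. At stage $k$ it applies the predictor of Ho et al. (2020),

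$$
Q_k(y,\cdot)=\mathcal N\Big(\frac{y+\beta_k\nabla\log p_{t_{k-1}}(y)}{\sqrt{1-\beta_k}},\ \beta_k\mathbf I\Big),\qquad \beta_k=1-\frac{r_{t_{k-1}}^2}{r_{t_k}^2},
$$

and then takes $n$ adjusted corrector steps with target $p_{t_k}$. Let $\nu_N$ be the law of the output.

**Proposition 5.1.** *Suppose that $\log p_{\rm data}\in C^2$ and*

$$
m\mathbf I\preceq-\nabla^2\log p_{\rm data}\preceq L\mathbf I,\qquad 0<m\le1\le L. \tag{4}
$$

*Let $\kappa=L/m$, $\varepsilon,\delta\in(0,1/2)$ and $D\ge d$. With $\eta=\min\{\varepsilon,\delta/2\}$, set*

$$
\Lambda=\log\frac{\mathbb E\|X_0\|^2+d}{\eta^2},\qquad N=\lceil4L\sqrt d\,\Lambda\rceil,\qquad \ell=2\log\frac{10^6\kappa DN^2}{\eta^2},
$$

$$
r_{t_k}^2=e^{-\Lambda(1-k/N)},\qquad h=\frac1{128LD\ell^2},\qquad n=\lceil2048\,\kappa D\ell^3\rceil .
$$

*At each level, use any $C$ that satisfies Assumption 2.1 and $C(x,y)\le L\|y-x\|^2$, for instance $C=\frac L2\|y-x\|^2$. Then $\|\nu_N-p_{\rm data}\|_{\rm TV}\le\varepsilon$, and with probability at least $1-\delta$ the sampler makes at most $5Nn$ score queries.*

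Write $\lambda=\log(1/(\varepsilon\delta))$, and let tildes hide polylogarithmic factors in $d$, $\kappa$ and $\mathbb E\|X_0\|^2$. The choice $D=d+\sqrt\kappa$ gives

$$
N=\widetilde\Theta(L\sqrt d\,\lambda),\qquad h^{-1}=\widetilde\Theta\big(L(d+\sqrt\kappa)\lambda^2\big),\qquad n=\widetilde\Theta\big(\kappa(d+\sqrt\kappa)\lambda^3\big).
$$

These are the parameters in Proposition 5.1 of Lam et al., and their choice of $C$ is among those allowed. The number of queries is $\widetilde O(L\kappa\sqrt d\,(d+\sqrt\kappa)\lambda^4)$, where they have $\lambda^5$. Taking $D=d$ also removes the term $\sqrt\kappa$.

Their proof adapts the $s$-conductance method of Lovász and Simonovits (1993) to Barker's rule. It then imports the conductance estimate of Wu et al. (2022) and the Maurey–Pisier inequality. The proof in Appendix B keeps their plan of using the predictor as a warm start, but needs none of these three tools.

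## 6 Conclusion

Exactness of the adjusted corrector follows from the odds in one round of the algorithm and the variance lost in one step of the chain. Positivity of $J$ turns this loss into convergence, and under log-concavity a lower bound on $J$ turns it into a rate. The argument uses a positive proposal density, so it does not replace the general theory of Markov chains. Like the original results it assumes an exact score, and it leaves the factor $d^{3/2}$ in the complexity unchanged.

## A Proofs for the exact corrector

### A.1 Proof of Lemma 3.1

The measure $p(dx)P(x,dy)$ is $J(x,y)\,dx\,dy$ plus a measure on the diagonal. It is symmetric by (2), so $P$ is reversible and preserves $p$.

Apply Jensen's inequality to (1), and use $((1-\alpha)a+\alpha b)^2=(1-\alpha)a^2+\alpha b^2-\alpha(1-\alpha)(b-a)^2$. This gives

$$
(Pf)^2(x)\le P(f^2)(x)-\int\alpha(1-\alpha)\,(f(y)-f(x))^2\,q(y\mid x)\,dy .
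$$

Integrating against $p$ turns the last term into $\iint(1-\alpha)J\,(f(y)-f(x))^2\,dx\,dy$. Exchanging $x$ and $y$ replaces $1-\alpha$ by $\alpha$, so this integral equals $\mathcal E(f)$. This proves (3).

Summing (3) over the functions $f_n=P^nf$ gives

$$
\frac12\iint J(x,y)\sum_{n\ge0}\big(f_n(y)-f_n(x)\big)^2\,dx\,dy\le p(f^2)<\infty .
$$

Since $J>0$, the series is finite for almost every $(x,y)$, and its terms tend to zero. By $p(f_n)=p(f)$ and bounded convergence,

$$
p\big(|f_n-p(f)|\big)\le\iint|f_n(x)-f_n(y)|\,p(x)p(y)\,dx\,dy\longrightarrow0 .\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.2

**The decision.** The function $I$ is the derivative of $u\mapsto\log p(x+u(y-x))$ and is bounded, so $\int_0^1I(u)\,du=\log(p(y)/p(x))$. The factors of $W$ are independent and lie in $[0,1]$. If $\theta$ is their mean, the Poisson generating function gives

$$
\mathbb EW=\mathbb E\,\theta^K=e^{2C(\theta-1)}=\frac{p(y)}{p(x)}\,e^{-\hat I-C}=\frac Rc .
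$$

The identity $\mathbb EW=R/c$ also holds when $C=0$, since then $W=1$ and $I\equiv\hat I$.

A round therefore rejects with probability $1/(1+c)>0$ and accepts with probability $R/(1+c)$. The rounds are independent and identically distributed, so one of them almost surely returns a decision, and the first to do so accepts with probability $R/(1+R)=\alpha$. Hence the corrector has kernel $P$, which is reversible by Lemma 3.1.

**Convergence.** Let $\mu_n$ be the law of the $n$th state $X^{(n)}$, with $\mu_0$ arbitrary, and fix $\varepsilon>0$. Let $M_j$ be the event that at least one of the first $j$ proposals is accepted. The rejection probability $\rho(x)$ is less than $1$ at every $x$, so $\mathbb P(M_j)=1-\mu_0(\rho^j)>1-\varepsilon$ for some $j$.

On $M_j$, the state $X^{(j)}$ is one of the first $j$ proposals, each of which has a Lebesgue density. Since $p>0$, the measure $\mathbb P(X^{(j)}\in\cdot\,,M_j)$ has a density with respect to $p$. Truncating this density at a high level gives a bounded $g\ge0$ with $\mu_j\ge gp$ and $1-\varepsilon<p(g)\le1$.

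By reversibility, $\mu_{j+n}\ge(gp)P^n=(P^ng)\,p$. Lemma 3.1 now yields

$$
\|\mu_{j+n}-p\|_{\rm TV}=\sup_A\big(p(A)-\mu_{j+n}(A)\big)\le p\big(|1-P^ng|\big)\longrightarrow1-p(g)<\varepsilon .
$$

As $\varepsilon$ is arbitrary, the theorem follows. $\blacksquare$

## B Convergence analysis

### B.1 Curvature of the marginals

Let $\pi\propto e^{-U}$, where $U\in C^2$ and $0\prec a\mathbf I\preceq\nabla^2U\preceq b\mathbf I$. The Poincaré inequality (Brascamp and Lieb, 1976, Theorem 4.1) states that

$$
\operatorname{Var}_\pi f\le a^{-1}\pi(\|\nabla f\|^2)\qquad\text{for all }f\in C^1\cap L^2(\pi). \tag{5}
$$

Such a density has Gaussian tails and $\nabla U$ grows at most linearly, which justifies the integrations by parts below. We also have

$$
b^{-1}\mathbf I\preceq\operatorname{Cov}(\pi)\preceq a^{-1}\mathbf I. \tag{6}
$$

The upper bound is (5) for linear functions. For the lower bound, take a unit vector $e$. Integration by parts gives $\operatorname{Cov}_\pi(\langle e,x\rangle,\partial_eU)=1$ and $\pi((\partial_eU)^2)=\pi(\partial_e^2U)\le b$, and Cauchy–Schwarz applies.

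**Lemma B.1.** *If $p_{\rm data}$ satisfies (4), then so does every $p_t$, with the same $m$ and $L$.*

*Proof.* Let $r=r_t<1$, $\tau=1-r^2$ and $X_t=rX_0+\sqrt\tau Z$. Differentiating the Gaussian convolution gives Tweedie's identities

$$
\nabla\log p_t(y)=\frac{r\,\mathbb E[X_0\mid X_t=y]-y}{\tau},\qquad
-\nabla^2\log p_t(y)=\frac{\mathbf I}{\tau}-\frac{r^2}{\tau^2}\operatorname{Cov}(X_0\mid X_t=y). \tag{7}
$$

The conditional law satisfies (6) with $a=m+r^2/\tau$ and $b=L+r^2/\tau$. Hence the eigenvalues of $-\nabla^2\log p_t$ lie between $m/(m\tau+r^2)\ge m$ and $L/(L\tau+r^2)\le L$. $\blacksquare$

In particular, $I$ is $L\|y-x\|^2$-Lipschitz. Since $|I(u)-\hat I|\le\frac12|I(u)-I(0)|+\frac12|I(u)-I(1)|$, Assumption 2.1 holds at every level with $C=\frac L2\|y-x\|^2$.

### B.2 The corrector from a warm start

Call a law *warm for $p$* if it has a density $w$ with respect to $p$ and $p(w^2)\le2$. Call a proposal $y$ from $x$ *short* if $L\|y-x\|^2\le1/9$.

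**Lemma B.2.** *Let $p$ satisfy (4), and let $\ell\ge1$, $h\le1/(128Ld\ell^2)$ and $n\ge16\ell/(mh)$. If the corrector starts from a law that is warm for $p$, then every $f:\mathbb R^d\to[0,1]$ satisfies*

$$
\mathbb E\big[f(X^{(n)});\ \text{all $n$ proposals are short}\big]\ge p(f)-3\sqrt{ne^{-\ell}}. \tag{8}
$$

*Proof.* Let $X\sim p$ and $Y=X+\sqrt hZ$. We compare the corrector with this Gaussian step.

**Tails.** By (4), $p(x+v)\ge p(x)e^{\langle s(x),v\rangle-L\|v\|^2/2}$. Integrating in $x$ gives $p(e^{\langle s,v\rangle})\le e^{L\|v\|^2/2}$. Averaging over $v=Z/\sqrt{2L}$, we obtain

$$
\mathbb E\,e^{\|s(X)\|^2/(4L)}\le\mathbb E\,e^{\|Z\|^2/4}=2^{d/2}.
$$

Consider the three inequalities

$$
h\|s(X)\|^2\le\frac1{16\ell},\qquad Lh\|Z\|^2\le\frac1{16\ell},\qquad \langle s(X),Z\rangle\ge-\sqrt{2\ell}\,\|s(X)\|. \tag{9}
$$

Each fails with probability at most $e^{-\ell}$. For the first two, use Markov's inequality and $1/(64\ell Lh)\ge2d\ell\ge d+\ell$. For the third, condition on $X$ and use the Gaussian tail bound.

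**Smoothing.** Let $Sf(x)=\mathbb Ef(x+\sqrt hZ)$ and $\xi=f(x+\sqrt hZ)-f(x)$. Then $\mathbb E\xi=Sf(x)-f(x)$ and $\mathbb E[\xi Z]=\sqrt h\,\nabla Sf(x)$. The variables $1,Z_1,\dots,Z_d$ are orthonormal, so Bessel's inequality gives $(Sf-f)^2(x)+h\|\nabla Sf(x)\|^2\le\mathbb E\xi^2$. Using (5) for $Sf$, and $mh\le1$,

$$
\operatorname{Var}_pf\le2p\big((f-Sf)^2\big)+\frac2m\,p\big(\|\nabla Sf\|^2\big)\le\frac2{mh}\,\mathbb E\big(f(Y)-f(X)\big)^2. \tag{10}
$$

**Comparison.** Concavity of $\log p$ gives $\langle s(x),y-x\rangle\ge\log(p(y)/p(x))$. Expanding the square in $q$ therefore yields

$$
\begin{aligned}
F(x,y)&=p(x)\,\varphi_h(y-x)\,e^{\langle s(x),y-x\rangle/2-h\|s(x)\|^2/8}\\
&\ge\sqrt{p(x)p(y)}\;\varphi_h(y-x)\,e^{-h\|s(x)\|^2/8}.
\end{aligned} \tag{11}
$$

When (9) holds, the Lipschitz bound on $s$ gives

$$
\log\frac{p(Y)}{p(X)}\ge-\frac1{\sqrt8}-\frac1{32}\ge-\frac12,\qquad \sqrt h\,\|s(Y)\|\le\sqrt h\,\|s(X)\|+Lh\|Z\|\le\frac12 .
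$$

By (11), both $F(X,Y)$ and $F(Y,X)$ are then at least $e^{-9/32}p(X)\varphi_h(Y-X)$. Thus (2) gives $J(X,Y)\ge\frac14p(X)\varphi_h(Y-X)$. Splitting according to whether (9) holds,

$$
\mathbb E\big(f(Y)-f(X)\big)^2\le8\,\mathcal E(f)+3e^{-\ell}. \tag{12}
$$

**Iteration.** Put $v_i=\operatorname{Var}_p(P^if)$. Applying (3), (10) and (12) to $P^if$ gives

$$
v_{i+1}\le v_i-\mathcal E(P^if)\le\Big(1-\frac{mh}{16}\Big)v_i+\frac38e^{-\ell}.
$$

Hence $v_n\le e^{-mhn/16}+6e^{-\ell}/(mh)\le ne^{-\ell}$. If $w$ is the initial density with respect to $p$, then $\operatorname{Var}_pw\le1$, so

$$
\big|\mathbb Ef(X^{(n)})-p(f)\big|=\big|\operatorname{Cov}_p(w,P^nf)\big|\le\sqrt{ne^{-\ell}} .
$$

Finally, let $b(x)$ be the probability that some proposal is not short in $n$ steps started at $x$. The first two inequalities in (9) imply

$$
\sqrt L\,\big\|\tfrac h2s(X)+\sqrt hZ\big\|\le\tfrac18\sqrt{Lh}+\tfrac14\le\tfrac13 .
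$$

Stationarity and a union bound give $p(b)\le2ne^{-\ell}$. By Cauchy–Schwarz, $p(wb)\le\sqrt{2p(b)}\le2\sqrt{ne^{-\ell}}$. Adding the two errors proves (8). $\blacksquare$

### B.3 The predictor supplies a warm start

As in Lam et al. (2026), we use the fact that the predictor has the same mean as the true reverse transition. We then compare the two laws by exponential tilting.

**Lemma B.3.** *Under (4), if $\beta_k\le1/(4L\sqrt d)$, then $p_{t_{k-1}}Q_k$ is warm for $p_{t_k}$.*

*Proof.* Write $p=p_{t_k}$, $p'=p_{t_{k-1}}$, $Q=Q_k$ and $\beta=\beta_k$. If $X\sim p$, then $Y=\sqrt{1-\beta}X+\sqrt\beta Z$ has law $p'$. Let $B(y,\cdot)$ be the density of $X$ given $Y=y$. Since $p=p'B$, Cauchy–Schwarz gives

$$
\frac{(p'Q)(x)^2}{p(x)}\le\int\frac{Q(y,x)^2}{B(y,x)}\,p'(y)\,dy .
$$

It therefore suffices to prove $\int Q(y,x)^2/B(y,x)\,dx\le2$ for each $y$.

By (7), applied to $p$ with $\tau=\beta$, the laws $Q(y,\cdot)$ and $B(y,\cdot)$ have the same mean $\bar x$. In the coordinate $z=(x-\bar x)/\sqrt\beta$, the first is $\varphi_1$. By Bayes' rule, the second is proportional to $\varphi_1e^{-V}$, where $\nabla^2V=\beta(-\nabla^2\log p-\mathbf I)$. This matrix has norm at most $\beta L\le\gamma:=1/(4\sqrt d)$.

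For $|\theta|\le1$, put

$$
\psi(\theta)=\log\int\varphi_1e^{-\theta V},\qquad \pi_\theta=\varphi_1e^{-\theta V-\psi(\theta)} .
$$

Each $\pi_\theta$ satisfies (5) with $a=3/4$. Since $\psi(0)=0$ and $\psi''(\theta)=\operatorname{Var}_{\pi_\theta}V$, Taylor's theorem gives

$$
\log\int\frac{\varphi_1^2}{\pi_1}=\psi(1)+\psi(-1)\le\sup_{|\theta|\le1}\psi''(\theta)\le\frac43\sup_{|\theta|\le1}\pi_\theta\big(\|\nabla V\|^2\big). \tag{13}
$$

The law $\pi_1$ is centred, so $\pi_1(\|z\|^2)\le2d$ by (6). Integration by parts gives $\pi_1(z+\nabla V)=0$, and hence $\pi_1(\nabla V)=0$. It follows that

$$
\|\nabla V(z)\|^2\le\int\|\nabla V(z)-\nabla V(z')\|^2\,\pi_1(dz')\le\gamma^2(\|z\|^2+2d).
$$

In particular, $|\langle z,\nabla V(z)\rangle|\le\frac14(\|z\|^2+2d)$. Let $A_\theta=\pi_\theta(\|z\|^2)+2d$. Another integration by parts gives

$$
d=\pi_\theta\big(\langle z,z+\theta\nabla V\rangle\big)\ge A_\theta-2d-\tfrac14A_\theta .
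$$

Thus $A_\theta\le4d$, and $\pi_\theta(\|\nabla V\|^2)\le4\gamma^2d=1/4$. The right side of (13) is at most $1/3<\log2$. $\blacksquare$

### B.4 Proof of Proposition 5.1

**Parameters.** We have $\beta_k=1-e^{-\Lambda/N}\le1/(4L\sqrt d)$ and $n=\lceil16\ell/(mh)\rceil$, so Lemmas B.1–B.3 apply at every stage. Since $\ell^3e^{-\ell/2}\le11$,

$$
ne^{-\ell}\le2049\cdot11\,\kappa D\,e^{-\ell/2}\le\Big(\frac\eta{6N}\Big)^2 .
$$

The error in (8) is therefore at most $\eta/(2N)$.

**Accuracy.** Let $r=r_{t_0}$, so that $r^2\le1/2$. Convexity of relative entropy gives

$$
\mathrm{KL}(p_{t_0}\,\|\,\varphi_1)\le\tfrac12\big(r^2\,\mathbb E\|X_0\|^2-dr^2-d\log(1-r^2)\big)\le\tfrac12r^2\big(\mathbb E\|X_0\|^2+d\big)=\tfrac12\eta^2 .
$$

Pinsker's inequality, $\|\mu-\nu\|_{\rm TV}^2\le\frac12\mathrm{KL}(\mu\,\|\,\nu)$, then gives $\|p_{t_0}-\varphi_1\|_{\rm TV}\le\eta/2$.

Let $Y_k$ be the state after stage $k$, and let $G_k$ be the event that every proposal so far has been short. We claim that

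$$
\mathbb E[f(Y_k);G_k]\ge p_{t_k}(f)-\frac\eta2-\frac{k\eta}{2N}\qquad\text{for all }f:\mathbb R^d\to[0,1]. \tag{14}
$$

The case $k=0$ has just been proved. For the induction step, set

$$
g(y)=\mathbb E\big[f(Y_k);\ \text{all proposals in stage $k$ are short}\ \big|\ Y_{k-1}=y\big].
$$

Then $\mathbb E[f(Y_k);G_k]=\mathbb E[g(Y_{k-1});G_{k-1}]$. Lemmas B.2 and B.3 give $p_{t_{k-1}}(g)\ge p_{t_k}(f)-\eta/(2N)$, so the claim for $k-1$, applied to $g$, proves it for $k$.

Now take $k=N$ in (14). Indicator functions give $\|\nu_N-p_{\rm data}\|_{\rm TV}\le\eta\le\varepsilon$, and $f=1$ gives $\mathbb P(G_N)\ge1-\delta/2$.

**Cost.** The predictors and the endpoints of the proposals use at most $N+2Nn\le3Nn$ queries. Condition on the past and on a short proposal, so that $2C\le2/9$, and let $T$ count the further queries made by Algorithm 1.

Draw the Poisson counts of all its rounds in advance. A round with count zero has $W=1$ and must return a decision. Thus $T$ is at most the sum of the counts before the first zero. Since $\mathbb E[2^K;K\ge1]=e^{2C}-e^{-2C}\le\frac12$, summing over the position of that zero gives

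$$
\mathbb E\,2^T\le\sum_{j\ge0}2^{-j}=2 .
$$

Let $T_*$ be the sum of $T$ over all short proposals. Successive conditioning gives $\mathbb E\,2^{T_*}\le2^{Nn}$. Since $Nn\ge\ell\ge\log_2(2/\delta)$, Markov's inequality gives $\mathbb P(T_*>2Nn)\le2^{-Nn}\le\delta/2$.

With probability at least $1-\delta$, both $G_N$ and $T_*\le2Nn$ hold. The sampler then makes at most $5Nn$ queries. $\blacksquare$
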